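\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{defn}[lem]{Definition}
\newtheorem{proposition}[lem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Private Stochastic Convex Optimization:\\
Optimal Rates without Phases or Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Feldman, Koren and Talwar (2020) that, for mildly
smooth convex losses, a differentially private algorithm can reach the optimal
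excess population loss with one gradient evaluation per sample. They gave two
proofs. One combines growing batches with privacy amplification by iteration and
a last-iterate convergence theorem. The other restarts SGD over logarithmically
many localization phases.

We give a short, self-contained proof that uses none of these. The algorithm is
plain noisy SGD: when $k$ samples remain, the step size is proportional to $k^3$
and the noise to $k^2$. Privacy follows from ordinary composition of Gaussian
mechanisms, once each iterate is split into a released part and a retained part.
Utility follows by summing a single one-step inequality.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) one receives $n$ independent samples from
an unknown distribution $\cP$ and looks for a point $w$ in a convex set
$\K\subseteq\R^d$ with small {\em population loss} $F(w)=\E_{x\sim\cP}[f(w,x)]$,
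where $f$ is convex in $w$. The error of $w$ is its {\em excess loss}
$F(w)-F^*$, where $F^*=\min_{v\in\K}F(v)$. We are interested in algorithms for
this task that are differentially private (DP) \cite{DMNS06} and as fast as
stochastic gradient descent (SGD).

Following initial bounds of Bassily, Smith and Thakurta \cite{BST14}, the optimal
excess loss under privacy was determined by Bassily et al.~\cite{BFTT19}, whose
algorithm in general takes superlinear time. Feldman, Koren and Talwar
\cite{FKT20} then showed that $n$ gradient evaluations are enough, and proved
this in two ways. Their Snowball-SGD uses batches of increasing size. Its
analysis imports two substantial theorems: privacy amplification by iteration
\cite{FMTT18} and the last-iterate bound of Jain et al.~\cite{JNN19}. Their
Phased-SGD, which has the simplest earlier proof that we know, works on two
levels. An inner analysis bounds the error and the sensitivity of averaged SGD.
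An outer analysis chains $\log_2 n$ perturbed runs of it, with geometrically
shrinking sample sizes, step sizes and noise. The later one-pass algorithms of
\cite{ZTC22,CGT24} rely on variance reduction and correlated noise, and reach the
optimal rate only up to logarithmic factors and under stronger smoothness.

We show that a single loop suffices, with one sample per step and no averaging
or restarts. Its analysis consists of one induction for privacy and one
telescoping sum for utility. The resulting guarantee, stated in terms of R\'enyi
differential privacy (RDP), is the following.

\begin{thm}
\label{thm:main}
Let $\K\subseteq\R^d$ be a closed convex set of diameter $D$, and suppose that
$f(\cdot,x)$ is convex, $L$-Lipschitz and $\beta$-smooth on $\K$ for each
$x\in\cX$. Fix $\rho>0$. Given a starting point in $\K$ and $S\in\cX^n$,
Algorithm~\ref{alg:cubic} evaluates $n$ gradients and returns $\hat w\in\K$. If
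\[
\beta\le\frac{2L}{D}\sqrt{n+36d/\rho^2},
\]
then it is $(\alpha,\alpha\rho^2/2)$-RDP for every $\alpha\ge1$. If
$S\sim\cP^n$, then
\[
\E[F(\hat w)]\le F^*+4DL\left(\frac1{\sqrt n}+\frac{6\sqrt d}{\rho n}\right),
\]
with the expectation over both the samples and the noise.
\end{thm}

This contains the main theorem of \cite[Theorem~1.1]{FKT20}: their hypothesis
$\beta\le c\frac LD\min(\sqrt n,\rho n/\sqrt d)$, with $c=2$, implies ours. For
$\eps\le2\ln(1/\delta)$, the choice $\rho=\eps/(2\sqrt{\ln(1/\delta)})$ gives
$(\eps,\delta)$-DP by the usual conversion \cite{BS16,Mir17}, and recovers the
rate of \cite{BFTT19}. We next describe the ideas in the proof and where they
come from.

\paragraph{Releasing a fraction of each iterate:}
A noisy step adds Gaussian noise $\xi$ to a data-dependent point $v$. We write
$v+\xi=\theta v+y$ with $y=(1-\theta)v+\xi$, and imagine that $y$ is published.
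When $\theta$ is close to $1$, this costs little privacy. Once $y$ is fixed, the
step depends on the data only through $\theta v$, so the sensitivity of the state
shrinks by the factor $\theta$. We take $\theta$ to be the ratio of consecutive
step sizes. The sensitivity is then always at most $2L$ times the current step
size, and at the end nothing unpublished remains.

The phenomenon behind this is privacy amplification by iteration. Closing the
gap between two runs a little at each step is the idea of \cite{FMTT18}, of the
coupling proof of Balle et al.~\cite{BBGG19}, and of the shifted interpolation of
Bok, Su and Altschuler \cite{BSA24}, which is closest to our argument. Our
observation is that one choice of fractions serves all pairs of neighboring
datasets. The argument then becomes a sensitivity bound, in the style of
\cite{HRS16}, for a fixed sequence of Gaussian mechanisms.

\paragraph{A moving comparator:}
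To bound the loss of the final iterate, we measure distance to a point that
starts at the optimum and drifts toward the iterates. This device is due to
Zamani and Glineur \cite{ZG23}, and was extended to stochastic gradients by Liu
and Zhou \cite{LZ23}. For our schedule it takes a few lines, which we give in
full.

\paragraph{The cubic schedule:}
Polynomially decaying step sizes, with noise calibrated to their decrease, were
studied by Bombari et al.~\cite{BLSM25} for linear regression on Gaussian data,
using amplification by iteration and a high-dimensional limit. We choose the
exponent $3$ because it makes every step contribute the same bound to the privacy
loss and the same bound to the excess loss. Both totals are therefore obtained by
multiplying by $n$.

\section{Preliminaries}

We need two textbook facts, and recall their proofs for completeness.

\subsection{Smooth Convex Losses}

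All norms are Euclidean, and {\em $\beta$-smooth} means that the gradient is
$\beta$-Lipschitz on $\K$. We assume that $\K$ has nonempty interior. (Otherwise
work in its affine hull; the proofs use $d$ only as an upper bound on the
dimension.) The Lipschitz assumption then gives $\|\nabla f(w,x)\|\le L$ on $\K$.
A map is {\em contractive} if it is $1$-Lipschitz. The Euclidean projection
$\Pi_\K$ onto $\K$ is contractive. So is a gradient step, by the Baillon--Haddad
theorem (see \cite{PV19} for functions defined on a convex subset).

\begin{proposition}
\label{prop:contract}
If $g$ is convex and $\beta$-smooth on $\K$ and $0\le\eta\le2/\beta$, then
$w\mapsto w-\eta\nabla g(w)$ is contractive on $\K$.
\end{proposition}
\begin{proof}
If $g$ is $C^2$, the Jacobian $\Id-\eta\nabla^2g$ is symmetric with eigenvalues
in $[-1,1]$, and we integrate it along a segment. In general, apply this to
mollifications of $g$ near a segment joining two interior points, and pass to
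the limit. Boundary points follow by continuity.
\end{proof}

\subsection{R\'enyi Differential Privacy}

Two datasets are {\em neighbors} if they differ in one entry. For $\alpha>1$, the
R\'enyi divergence between distributions with densities $p$ and $q$ is
$\frac1{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$. The order $\alpha=1$ is the
limit of this expression.

\begin{defn}[\cite{Mir17}]
An algorithm $\A$ is $(\alpha,\eps)$-RDP if the R\'enyi divergence of order
$\alpha$ between $\A(S)$ and $\A(S')$ is at most $\eps$ for all neighbors $S,S'$.
\end{defn}

Applying a data-independent map to the output preserves RDP \cite{Mir17}. The
only other privacy tool we use is composition of Gaussian mechanisms.

\begin{lem}[\cite{BS16,Mir17}]
\label{lem:gauss}
Suppose that an algorithm releases $n$ vectors one after another, and that given
the earlier releases $h$, the release $y_k$ has law $\N(m_k(S,h),\sigma_k^2\Id)$.
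If $\|m_k(S,h)-m_k(S',h)\|\le\sigma_k\rho/\sqrt n$ for all $k$, all $h$ and all
neighbors $S,S'$, then the algorithm is $(\alpha,\alpha\rho^2/2)$-RDP for every
$\alpha\ge1$.
\end{lem}
\begin{proof}
The densities $p,q$ of $\N(m,s^2\Id)$ and $\N(m',s^2\Id)$ satisfy
$\int p^\alpha q^{1-\alpha}=e^{\alpha(\alpha-1)\|m-m'\|^2/(2s^2)}$. In the
corresponding integral for the joint densities, integrate out the releases from
last to first. Each contributes a factor of at most
$e^{\alpha(\alpha-1)\rho^2/(2n)}$.
\end{proof}

\section{DP SCO via Cubically Decaying Step Sizes}

We index the iterates by the number of samples not yet used. Thus the algorithm
starts at $w_n$ and ends at $w_0$.

\begin{algorithm}[htb]
\caption{Cubic-SGD}
\label{alg:cubic}
\begin{algorithmic}[1]
\REQUIRE Samples $S=(x_1,\ldots,x_n)$, starting point $w_n\in\K$, privacy
parameter $\rho$.
\STATE set $\sigma=6L/(\rho\sqrt n)$, \ $G=\sqrt{L^2+d\sigma^2}$ \ and \
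$\eta=D/(G\sqrt n)$.
\FOR{$k=n,n-1,\ldots,1$}
\STATE $v_k\leftarrow w_k-\eta_k\nabla f(w_k,x_k)$, where $\eta_k=\eta\,(k/n)^3$.
\STATE $w_{k-1}\leftarrow\Pi_\K(v_k+\xi_k)$, where $\xi_k\sim\N(0,\sigma_k^2\Id)$
is fresh noise and $\sigma_k=\eta\sigma\,(k/n)^2$.
\ENDFOR
\RETURN $\hat w=w_0$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantees}

\begin{lem}
\label{lem:privacy}
If $\eta\le2/\beta$, then Algorithm~\ref{alg:cubic} is
$(\alpha,\alpha\rho^2/2)$-RDP for every $\alpha\ge1$.
\end{lem}
\begin{proof}
Put $\eta_0=0$, $\theta_k=\eta_{k-1}/\eta_k$ and $y_k=(1-\theta_k)v_k+\xi_k$. The
algorithm then reads
\begin{equation}
\label{eq:split}
v_k=w_k-\eta_k\nabla f(w_k,x_k),\qquad w_{k-1}=\Pi_\K(\theta_kv_k+y_k).
\end{equation}
Since $\theta_1=0$, the output is $\Pi_\K(y_1)$, so it suffices to show that
releasing $y_n,\ldots,y_1$ is private. By \eqref{eq:split}, $v_k$ is a
deterministic function of $S$ and the earlier releases $y_n,\ldots,y_{k+1}$.
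Given these, $y_k$ has law $\N((1-\theta_k)v_k,\sigma_k^2\Id)$.

Fix any values of the releases, and run \eqref{eq:split} with these values on
datasets $S,S'$ that differ only in entry $j$. We claim that
$\|v_k-v_k'\|\le2L\eta_k$ for all $k$. For $k>j$ the two runs coincide. For $k=j$
the claim holds because $w_j=w_j'$ and gradients have norm at most $L$. For
$k<j$ both runs use the same sample, so contractivity of the gradient step and of
$\Pi_\K$ gives, by downward induction,
\[
\|v_k-v_k'\|\le\|w_k-w_k'\|\le\theta_{k+1}\|v_{k+1}-v_{k+1}'\|
\le\theta_{k+1}\cdot2L\eta_{k+1}=2L\eta_k .
\]
Hence the conditional means of $y_k$ under $S$ and $S'$ differ by at most
\[
(1-\theta_k)\cdot2L\eta_k=2L(\eta_k-\eta_{k-1})\le\frac{6L\eta k^2}{n^3}
=\frac{\sigma_k\rho}{\sqrt n},
\]
and Lemma~\ref{lem:gauss} applies.
\end{proof}

\subsection{Utility Guarantees}

\begin{lem}
\label{lem:utility}
If $S\sim\cP^n$, then $\E[F(w_0)]\le F^*+4DG/\sqrt n$.
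\end{lem}
\begin{proof}
Let $\gamma_k=\frac3{k+3}$ and $a_k=\frac{3n^3}{2\eta(k+1)^4}$. For
$1\le k\le n$, substituting the definitions gives
\begin{equation}
\label{eq:weights}
a_{k-1}(1-\gamma_k)^2\le a_k,\qquad
2a_{k-1}\eta_k(1-\gamma_k)=\gamma_k,\qquad
a_{k-1}(\eta_k^2L^2+d\sigma_k^2)\le\frac{3\eta G^2}{2n},
\end{equation}
where the first relation uses $k(k+3)\ge(k+1)^2$ and the last uses $k\le n$. Let
$u_n$ minimize $F$ over $\K$, and define
\[
u_{k-1}=(1-\gamma_k)u_k+\gamma_kw_k\in\K,\qquad
\Phi_k=\E\big[F(u_k)+a_k\|w_k-u_k\|^2\big].
\]
Write $\Delta_k=\E[F(w_k)-F(u_k)]$ and $g_k=\nabla f(w_k,x_k)$. Convexity of $F$
gives
\begin{equation}
\label{eq:value}
\E[F(u_{k-1})]\le\E[F(u_k)]+\gamma_k\Delta_k .
\end{equation}
The sample $x_k$ is independent of $(w_k,u_k)$, so convexity of $f(\cdot,x_k)$
gives $\E\langle g_k,w_k-u_k\rangle\ge\Delta_k$. Projecting does not increase
the distance to $u_{k-1}$, and $\xi_k$ is centered and independent of
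$(w_k,u_k,g_k)$. Therefore
\begin{align}
\E\|w_{k-1}-u_{k-1}\|^2
&\le\E\|(1-\gamma_k)(w_k-u_k)-\eta_kg_k+\xi_k\|^2\notag\\
&\le(1-\gamma_k)^2\,\E\|w_k-u_k\|^2-2\eta_k(1-\gamma_k)\Delta_k
+\eta_k^2L^2+d\sigma_k^2 .
\label{eq:distance}
\end{align}
Add $a_{k-1}$ times \eqref{eq:distance} to \eqref{eq:value}. By
\eqref{eq:weights}, the terms with $\Delta_k$ cancel and
\[
\Phi_{k-1}\le\Phi_k+\frac{3\eta G^2}{2n}.
\]
At the start, $\Phi_n\le F^*+a_nD^2$. At the end,
$\E[F(w_0)]\le\Phi_0+L^2/(4a_0)$, because $F$ is $L$-Lipschitz and
$Lr\le a_0r^2+L^2/(4a_0)$ for all $r$. Summing over the $n$ steps and using
$\eta=D/(G\sqrt n)$ and $L\le G$,
\[
\E[F(w_0)]-F^*\le\frac{3D^2}{2\eta n}+\frac{3\eta G^2}2+\frac{\eta L^2}{6n^3}
\le\frac{4DG}{\sqrt n}.\qedhere
\]
\end{proof}

The main theorem now follows by substituting the value of $G$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm evaluates one gradient per sample. Since
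$G\sqrt n=L\sqrt{n+36d/\rho^2}$, the hypothesis on $\beta$ says exactly that
$\eta\le2/\beta$, and Lemma~\ref{lem:privacy} gives privacy. Since
$G/\sqrt n\le L\big(1/\sqrt n+6\sqrt d/(\rho n)\big)$, Lemma~\ref{lem:utility}
gives the bound on the excess loss.
\end{proof}

\begin{thebibliography}{BBGG19}

\bibitem[BBGG19]{BBGG19}
Borja Balle, Gilles Barthe, Marco Gaboardi, and Joseph Geumlek.
\newblock Privacy amplification by mixing and diffusion mechanisms.
\newblock In {\em NeurIPS}, 2019. arXiv:1905.12264.

\bibitem[BFTT19]{BFTT19}
Raef Bassily, Vitaly Feldman, Kunal Talwar, and Abhradeep Thakurta.
\newblock Private stochastic convex optimization with optimal rates.
\newblock In {\em NeurIPS}, 2019. arXiv:1908.09970.

\bibitem[BLSM25]{BLSM25}
Simone Bombari, Jialei Luo, Inbar Seroussi, and Marco Mondelli.
\newblock High-dimensional private linear regression with optimal rates.
\newblock arXiv:2505.16329, 2025.

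\bibitem[BS16]{BS16}
Mark Bun and Thomas Steinke.
\newblock Concentrated differential privacy: Simplifications, extensions, and
lower bounds.
\newblock In {\em TCC}, 2016.

\bibitem[BSA24]{BSA24}
Jinho Bok, Weijie Su, and Jason M. Altschuler.
\newblock Shifted interpolation for differential privacy.
\newblock In {\em ICML}, 2024. arXiv:2403.00278.

\bibitem[BST14]{BST14}
Raef Bassily, Adam Smith, and Abhradeep Thakurta.
\newblock Private empirical risk minimization: Efficient algorithms and tight
error bounds.
\newblock In {\em FOCS}, 2014.

\bibitem[CGT24]{CGT24}
Christopher A. Choquette-Choo, Arun Ganesh, and Abhradeep Thakurta.
\newblock Optimal rates for $O(1)$-smooth DP-SCO with a single epoch and large
batches.
\newblock arXiv:2406.02716, 2024.

\bibitem[DMNS06]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
\newblock Calibrating noise to sensitivity in private data analysis.
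\newblock In {\em TCC}, 2006.

\bibitem[FKT20]{FKT20}
Vitaly Feldman, Tomer Koren, and Kunal Talwar.
\newblock Private stochastic convex optimization: Optimal rates in linear time.
\newblock In {\em STOC}, 2020. arXiv:2005.04763.

\bibitem[FMTT18]{FMTT18}
Vitaly Feldman, Ilya Mironov, Kunal Talwar, and Abhradeep Thakurta.
\newblock Privacy amplification by iteration.
\newblock In {\em FOCS}, 2018. arXiv:1808.06651.

\bibitem[HRS16]{HRS16}
Moritz Hardt, Benjamin Recht, and Yoram Singer.
\newblock Train faster, generalize better: Stability of stochastic gradient
descent.
\newblock In {\em ICML}, 2016. arXiv:1509.01240.

\bibitem[JNN19]{JNN19}
Prateek Jain, Dheeraj Nagaraj, and Praneeth Netrapalli.
\newblock Making the last iterate of SGD information theoretically optimal.
\newblock In {\em COLT}, 2019.

\bibitem[LZ23]{LZ23}
Zijian Liu and Zhengyuan Zhou.
\newblock Revisiting the last-iterate convergence of stochastic gradient methods.
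\newblock arXiv:2312.08531, 2023.

\bibitem[Mir17]{Mir17}
Ilya Mironov.
\newblock R\'enyi differential privacy.
\newblock In {\em CSF}, 2017.

\bibitem[PV19]{PV19}
Pedro P\'erez-Aros and Emilio Vilches.
\newblock An enhanced Baillon--Haddad theorem for convex functions on convex sets.
\newblock arXiv:1904.04885, 2019.

\bibitem[ZG23]{ZG23}
Moslem Zamani and Fran\c{c}ois Glineur.
\newblock Exact convergence rate of the last iterate in subgradient methods.
\newblock arXiv:2307.11134, 2023.

\bibitem[ZTC22]{ZTC22}
Qinzi Zhang, Hoang Tran, and Ashok Cutkosky.
\newblock Differentially private online-to-batch for smooth losses.
\newblock In {\em NeurIPS}, 2022.

\end{thebibliography}
\end{document}
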